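\documentclass{llncs}
\usepackage{amsmath,amssymb}

\title{Funding in Installments:\\ Asymptotically Tight Bounds for Farsighted Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Funding Game of Bar-Noy, Gai, Johnson, Krishnamachari and Rabanca, $m$ identical items are allocated without money to $n$ agents with concave valuations, who can understate but not overstate what further items are worth to them. Their $k$-round mechanism is within a factor $1+\frac1k$ of the optimal welfare, provided that the agents are myopic. We determine what $k$ rounds can achieve when valuations are private, agents care about their final allocation, and unverified messages are also allowed.

The best worst-case ratio of a deterministic truthful $k$-round protocol lies between $1+\frac{4}{(k+5)^2}$ and $1+\frac{4}{k^2}$, and the upper bound is attained in dominant strategies. When $n\ge2$ and both $k$ and $m/(nk^2)$ tend to infinity, the best such ratio is $1+(\frac{\pi^2}{4}+o(1))/k^2$. Neither randomization nor a known prior improves the order of the loss. For every $m\ge 2k+2$ there is a two-agent prior under which every Bayesian Nash equilibrium of every $k$-round protocol has ratio at least $1+\frac{1}{230(k+1)^2}$. The lower bounds permit unlimited communication.
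\end{abstract}

\section{Introduction}

A supplier who cannot charge for its resources needs some other way to learn who should get them. Bar-Noy et al.~\cite{BGJKR} proposed the Funding Game, in which this role is played by verified requests. An agent names a number of items together with a value, and the supplier can confirm that the items are worth at least that much. The check does not show that all of the items are needed: a request for a hundred items may owe its entire value to the first one.

Allocating in several rounds helps, because an agent that already holds the items it needs cannot justify any more. Bar-Noy et al.\ run the \emph{highest ratio greedy} (HRG) mechanism on $k$ successive bundles and obtain a Price of Anarchy of $1+\frac1k$. They also state that no other choice of bundle sizes improves their bound. Their analysis concerns one family of mechanisms, and it assumes that agents treat each round as if it were the last.

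In this paper we consider all $k$-round protocols based on the same verification, and agents who are \emph{farsighted}: they know the protocol and maximize the value of their final allocation. We show that the optimal welfare loss is of order $1/k^2$, and for deterministic truthful protocols we find the leading constant.

\subsection{Motivation}

Grants and investments are often promised at the outset and paid in installments, each of which depends on a review. The recipient knows that more money is coming and plans accordingly. Reviews are expensive, so the funder wants to know how many are needed and where to place them.

In our protocol a review asks a single question: is the rest of the project still worth the promised amount per item? Installments are small at the beginning and end of the project and large in the middle. A loss of at most $\epsilon$ then takes about $2/\sqrt{\epsilon}$ rounds, compared with $1/\epsilon$ rounds under the guarantee of~\cite{BGJKR}.

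\subsection{Related work}

We group earlier work by the number of rounds and by what is assumed of the agents. Table~\ref{tab} compares the bounds for the Funding Game.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
Protocols & Solution concept & Ratio\\ \hline
HRG \cite{BGJKR} & worst Bayesian equilibrium & $2$\\
$k$-round HRG \cite{BGJKR} & worst myopic equilibrium & $1+1/k$\\ \hline
\textbf{best deterministic, $k$ rounds} & truthful, farsighted & $1+(4+o(1))/k^2$\\
\textbf{best randomized, $k$ rounds} & best Bayesian equilibrium & $1+\Theta(1/k^2)$
\end{tabular}
\medskip
\caption{Worst-case ratios for concave valuations. The last two rows are proved here and allow unverified messages.}\label{tab}
\end{table}

\paragraph{One round.}
Partial verification goes back to Green and Laffont~\cite{GL} and, in algorithmic mechanism design, to Nisan and Ronen~\cite{NR}. Ben-Porath, Dekel and Lipman~\cite{BDL} study mechanisms with hard evidence, and Procaccia and Tennenholtz~\cite{PT} proposed measuring mechanisms without money by their approximation ratio. Fotakis, Krysta and Ventre~\cite{FKV} characterize truthful combinatorial auctions with verification and without money. Feigenbaum and Johnson~\cite{FJ} study knapsack games in which agents may hide or invent items. As in these works, our lower bounds let one type of agent imitate another. Here the imitation lasts only for part of the protocol, and the bounds come from measuring how long it can last.

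\paragraph{Multiple rounds, myopic agents.}
The closest earlier work is~\cite{BGJKR}. From it we take the model, the verification of marginal values in each round, and the ranking of agents by value per item. We know of no published improvement of its bound $1+\frac1k$.

\paragraph{Multiple rounds, farsighted agents.}
In repeated allocation without money~\cite{BGS,BJ}, values are drawn afresh in each period and promises of future allocations replace payments. In our setting each valuation is fixed. Staging as a remedy for agency problems is a classical idea in finance~\cite{Neher}; see~\cite{KT} for a recent treatment. These models have transfers and ask for an optimal contract rather than a worst-case ratio.

\subsection{Contributions}

Valuations are concave throughout, and delivered items cannot be taken back.

We give a deterministic $k$-round protocol with dominant strategies and ratio at most $1+4/k^2$ (Theorems~\ref{thm:upper} and~\ref{thm:schedule}). This is smaller than $1+1/k$ for all $k\ge5$, and it does not rely on myopia. Each agent makes at most one verified request per round. Unlike HRG, the protocol begins with unverified bids. These can be reduced to $O(\log nm)$ numbers per agent, in which case the prescribed strategies form an ex post equilibrium (Proposition~\ref{prop:comm}).

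We then show that no deterministic truthful protocol beats $1+4/(k+5)^2$ on two agents and $k+1$ items (Theorem~\ref{thm:lower}), so the constant $4$ is optimal. When $m$ is much larger than $nk^2$, the optimal constant is $\pi^2/4$ instead (Corollary~\ref{cor:main}). Finally, for every $m\ge2k+2$, a loss of $\Omega(1/k^2)$ is unavoidable even in the best Bayesian equilibrium of a randomized protocol designed for the prior (Theorem~\ref{thm:bayes}). In particular, this bounds the Bayesian Price of Anarchy of every $k$-round protocol from below.

\section{Preliminaries}

There are $m$ identical items and $n$ agents. Agent $i$ has a private valuation $v_i:\{0,\dots,m\}\to\mathbb{R}_{\ge0}$ that is nondecreasing and concave, with $v_i(0)=0$. We often use the fact that the slope $\frac{v_i(b)-v_i(a)}{b-a}$, for $a<b$, is nonincreasing in both $a$ and $b$.

A \emph{$k$-round protocol} consists of $k$ rounds. In each round the supplier and the agents hold a finite conversation, after which the supplier irrevocably delivers some of the remaining items. The number of items that an agent has received so far is its \emph{holding}. An agent may stay silent, send arbitrary unverified messages, or make any number of \emph{requests} $(x,w)$. As in~\cite{BGJKR}, only valid requests can be made. At holding $\alpha$, a request is \emph{valid} if $0\le x\le m-\alpha$ and
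$$w\le v_i(\alpha+x)-v_i(\alpha).$$
The supplier's actions may depend on the whole history and, in a randomized protocol, on coin flips. Information about $v_i$ reaches others only through the messages of agent $i$. The protocol is publicly known.

The payoff of an agent is the value of its final holding. We write $sw$ for the sum of the payoffs and $OPT$ for the largest such sum over all allocations.

A deterministic protocol is \emph{truthful} if it prescribes a pure strategy $\sigma_i(v_i)$ for each agent and valuation, such that $(\sigma_1(v_1),\dots,\sigma_n(v_n))$ is a Nash equilibrium of the entire $k$-round game for every profile $\mathbf v$. This is ex post equilibrium, and it holds in particular if the prescribed strategies are dominant. The protocol has \emph{ratio} at most $\rho$ if $OPT\le\rho\cdot sw$ under these strategies for every $\mathbf v$. Let $\rho(n,m,k)$ be the infimum of the ratios of deterministic truthful $k$-round protocols, and let
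$$\rho_k=\sup_{n,m}\rho(n,m,k).$$

In the Bayesian setting the valuations are drawn independently from a commonly known prior. A \emph{Bayesian Nash equilibrium} assigns a possibly randomized strategy to each type of each agent, so that no type can raise its expected payoff by deviating. Its ratio is $\mathbb E[OPT]/\mathbb E[sw]$.

\section{Installment protocols}\label{sec:upper}

We begin with an example showing that the guarantee for $k$-round HRG depends on myopia. In round $t$, HRG distributes a bundle of $m^t\ge1$ items by serving requests in decreasing order of $w/x$. Fix $0<\epsilon<\frac1{2m}$. For $t\le k$ let agent $t$ have value $m^t+\frac12+\epsilon z$ for $z\ge1$ items, and let agent $k+1$ have value $z$. Agent $k+1$ requests every bundle, and agent $t$ requests only bundle $t$, all at their true values.

Agent $t$ wins bundle $t$, and agent $k+1$ cannot win anything. To win in any round, agent $t$ needs $w/x\ge1$, so it can win only once and at most $m^t$ items. Hence this is a Nash equilibrium of the $k$-round game. Its welfare is at most $m+k$, while $OPT\ge2m-k$. Whatever the bundle sizes, the ratio is at least $2-o(1)$ as $m/k$ grows.

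Our protocol reserves all items at the start and uses the rounds to check the reservations.

\begin{definition}
A \emph{schedule} for an integer $x\ge1$ is a sequence of integer \emph{checkpoints} $0=a_0<a_1<\dots<a_s=x$ with $s\le k$. A pair $(\alpha,\beta)$ of consecutive checkpoints is a \emph{step}. For $\eta,c\ge0$, the schedule is \emph{$(\eta,c)$-fine} if every step $(\alpha,\beta)$ and every integer $y$ with $\alpha<y<\beta$ satisfy
\begin{equation}\label{eq:fine}
(y-\alpha)(\beta-y-c)\le\eta\, y(x-y).
\end{equation}
\end{definition}

Fix an $(\eta,c)$-fine schedule for each $x\le m$. Such schedules are constructed in Section~\ref{sec:eval}. The \emph{installment protocol} is as follows, where the first two stages take place in the conversation of round 1.

\begin{enumerate}
\item \emph{Reservation.} The agents simultaneously submit unverified bids $b_i(1)\ge\dots\ge b_i(m)\ge0$. Bids are ranked by decreasing value, with ties going to the lower agent index and then to the earlier position. The top $m$ bids win. Let $X_i$ be the number of winning bids of agent $i$, so that $\sum_iX_i=m$.
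\item \emph{Project size.} Each agent with $X_i\ge1$ names an integer $x_i\in[X_i,m]$.
\item \emph{Installments.} In each round, an agent with holding $\alpha<X_i$ must make a request $(x_i-\alpha,w)$ with $w\ge b_i(X_i)(x_i-\alpha)$. If it does, its holding is raised to the next checkpoint of the schedule for $x_i$, or to $X_i$ if that is smaller.
\end{enumerate}
Missing bids count as zero. An agent that fails to comply in stage 2 or 3 \emph{defaults} and receives nothing more.

For $1\le j\le x$, let $\ell_x(j)$ be the largest checkpoint strictly below $j$ in the schedule for $x$. Define
\begin{equation}\label{eq:bid}
b_i^*(j)=\max_{j\le x\le m}\frac{v_i(x)-v_i(\ell_x(j))}{x-\ell_x(j)}.
\end{equation}
As $j$ grows, $\ell_x(j)$ does not decrease and the range of $x$ shrinks, so $b_i^*$ is nonincreasing. Concavity also gives
\begin{equation}\label{eq:sandwich}
v_i(j)-v_i(j-1)\le b_i^*(j)\le v_i(j)/j,
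\end{equation}
where the first inequality comes from taking $x=j$.

The \emph{prescribed strategy} is to bid $b_i^*$, to name a maximizer $x_i$ of (\ref{eq:bid}) for $j=X_i$, and to report true values in all requests. For $k=1$ the bids are $v_i(j)/j$, which is the ranking used by HRG.

\begin{lemma}\label{lem:dominant}
An agent that follows the prescribed strategy never defaults. Under any strategy, if agent $i$ ends with $Y\ge1$ items then $b_i^*(Y)\ge b_i(X_i)$. The prescribed strategy is dominant.
\end{lemma}
\begin{proof}
Under the prescribed strategy, every request is made at a checkpoint $\alpha\le\ell_{x_i}(X_i)$. By concavity its value per item is at least $b_i^*(X_i)$. This proves the first claim.

Under any strategy, the last installment of an agent that ends with $Y$ items was granted at holding $\ell_{x_i}(Y)$. The request made there was valid and $x_i\ge Y$, which proves the second claim.

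For the third, fix the bids of the other agents and consider any strategy that yields $Y\ge1$ items from a reservation of $X_i\ge Y$. At most $m-X_i\le m-Y$ bids of other agents outrank $b_i(X_i)$. Since $b_i^*(Y)\ge b_i(X_i)$, at most $m-Y$ of them outrank $b_i^*(Y)$. So the prescribed strategy reserves at least $Y$ items, and it collects all of them. \qed
\end{proof}

An agent may reserve items that it hardly needs. The next lemma shows that it can do so only if the items that it does need are very valuable.

\begin{lemma}\label{lem:waste}
If $j\ge1$, $0\le\lambda\le b_i^*(j)$ and $0\le y\le j$, then
$$v_i(y)-\lambda y\le(1+\eta)v_i(j)-\lambda j+c\lambda.$$
\end{lemma}
\begin{proof}
Write $v=v_i$. Let $x$ attain the maximum in (\ref{eq:bid}), and let $(\alpha,\beta)$ be the step of its schedule with $\alpha<j\le\beta$. Then $v(x)-v(\alpha)\ge\lambda(x-\alpha)$. Each of the first $\alpha+1$ items therefore has marginal value at least $\lambda$, so $v(y)-\lambda y$ is nondecreasing for $y\le\alpha+1$. The case $y=j$ is trivial, so we may assume $\alpha<y<j$.

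Let $s=\frac{v(j)-v(y)}{j-y}\ge0$. We must show that $(\lambda-s)(j-y)\le\eta v(j)+c\lambda$, and we may assume $s<\lambda$. By concavity $v(x)-v(y)\le s(x-y)$, and hence
$$v(y)-v(\alpha)\ge\lambda(x-\alpha)-s(x-y)\ge(\lambda-s)(x-y).$$
Concavity also gives $\frac{v(y)}{y}\ge\frac{v(y)-v(\alpha)}{y-\alpha}$. Together with (\ref{eq:fine}),
\begin{align*}
\eta v(j)\ge\eta v(y)&\ge(\lambda-s)\frac{\eta\,y(x-y)}{y-\alpha}\\
&\ge(\lambda-s)(\beta-y-c)\ge(\lambda-s)(j-y)-c\lambda,
\end{align*}
as required. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
With $(\eta,c)$-fine schedules, the installment protocol is truthful in dominant strategies and has ratio at most $1+\eta+cn/m$. The same welfare bound holds at every pure Nash equilibrium of the complete information game in which no agent defaults.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dominant} the prescribed strategies are dominant and form an equilibrium without defaults, so it suffices to prove the second statement. In such an equilibrium agent $i$ receives $X_i$ items. Let $\lambda$ be the largest value of $v_i(X_i+1)-v_i(X_i)$ among agents with $X_i<m$, or $0$ if there are no such agents.

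We claim that $b_i^*(X_i)\ge\lambda$ whenever $X_i\ge1$. Assume $\lambda>0$, and let agent $q$ attain it. For $i=q$ the claim follows from (\ref{eq:sandwich}) and concavity. Suppose that some $i\ne q$ has a winning bid below $\lambda$. Then all losing bids are below $\lambda$ too, so the agents other than $q$ have at most $m-X_q-1$ bids of value at least $\lambda$. By (\ref{eq:sandwich}), $b_q^*(X_q+1)\ge\lambda$. Switching to the prescribed strategy would thus give $q$ at least $X_q+1$ items and a higher payoff, a contradiction. Hence $b_i(X_i)\ge\lambda$, and the claim follows from Lemma~\ref{lem:dominant}.

Now every agent $i$ and every $0\le y\le m$ satisfy
$$v_i(y)-\lambda y\le(1+\eta)v_i(X_i)-\lambda X_i+c\lambda.$$
For $y<X_i$ this is Lemma~\ref{lem:waste}. For $y\ge X_i$ it follows from concavity and the choice of $\lambda$. Take $y$ to be the share of agent $i$ in an optimal allocation and sum over $i$. Since $\sum_iX_i=m$, we get $OPT\le(1+\eta)sw+cn\lambda$. Finally, the claim and (\ref{eq:sandwich}) give $sw\ge\lambda m$. \qed
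\end{proof}

\subsection{Complexity of computing the reservations}

The supplier need not read all the bids. It can use selection by weighted medians, in the manner of~\cite{JM}.

\begin{proposition}\label{prop:comm}
Stage 1 can be replaced by a conversation in which each agent sends $O(\log nm)$ numbers. The resulting protocol is truthful in the ex post sense and has the same outcome under the prescribed strategies.
\end{proposition}
\begin{proof}
Call a bid undecided if it is not yet known to win or to lose. In each phase, every agent with undecided bids reports their median. The supplier announces as pivot the weighted median of these reports, weighting each agent by its number of undecided bids. Each agent then reports how many of its bids rank at or above the pivot. If the total is at most $m$, all those bids win. Otherwise the pivot and all bids below it lose. At least a quarter of the undecided bids are decided in either case, so $O(\log nm)$ phases suffice. At the end each agent with $X_i\ge1$ reports $b_i(X_i)$.

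If an answer is missing, or fits no bid list given the agent's earlier answers, the supplier replaces it by one that does fit. The answers of a single deviating agent then have the same effect as some bid list, and Lemma~\ref{lem:dominant} applies. \qed
\end{proof}

\section{Lower bounds for multiple-round protocols}\label{sec:lower}

In this section agent 2 has valuation $v_2(z)=z$, and any further agents have valuation zero. If agent 1 has a linear valuation of slope above 1, a good protocol must give it nearly all the items, so some installment must be large. We construct another valuation that can imitate the linear one until this installment is delivered, but needs only part of it.

\begin{lemma}\label{lem:steps}
Consider a deterministic truthful $k$-round protocol for $n\ge2$ agents with ratio at most $1+\eta$. Let $r>1$, and let $0=\alpha_0\le\dots\le\alpha_k$ be the successive holdings of agent 1 when $v_1(z)=rz$. Then
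\begin{equation}\label{eq:reach}
(r-1)(m-\alpha_k)\le\eta rm.
\end{equation}
Moreover, for every $t$ and every integer $\delta\ge1$, with $(\alpha,\beta)=(\alpha_{t-1},\alpha_t)$,
\begin{equation}\label{eq:step}
\beta-\alpha\le\delta+\eta r(m-\alpha)\left(2+\frac{\alpha}{\delta}\right).
\end{equation}
\end{lemma}
\begin{proof}
At this profile $OPT=rm$ and $OPT-sw\ge(r-1)(m-\alpha_k)$, which gives (\ref{eq:reach}).

Inequality (\ref{eq:step}) is trivial unless $y=\alpha+\delta$ is less than $\beta$. In that case let $R=r(m-\alpha)/\delta\ge r$ and $0<\epsilon<1$. Let $v'$ have slope $R$ up to $y$ and slope $\epsilon$ afterwards. At any holding $\alpha'\le\alpha$, every request of size $x$ that is valid for $v_1$ is valid for $v'$. This is clear if $\alpha'+x\le y$, and otherwise
$$v'(\alpha'+x)-v'(\alpha')\ge R(\alpha-\alpha')+R\delta\ge r(m-\alpha')\ge rx.$$

With valuation $v'$, agent 1 can therefore play $\sigma_1(v_1)$ through round $t$ and obtain $\beta$ items. Since $v'$ is strictly increasing, truthfulness implies that $\sigma_1(v')$ also obtains at least $\beta$ items. At the new profile we thus have
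$$sw\le Ry+\epsilon(\beta-y)+m-\beta,\qquad OPT\ge Ry+m-y.$$
Letting $\epsilon\to0$ gives $\beta-y\le\eta(Ry+m-\beta)$. Now (\ref{eq:step}) follows from $Ry=r(m-\alpha)(1+\alpha/\delta)$ and $m-\beta\le r(m-\alpha)$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For every $k\ge1$, $\rho(n,k+1,k)\ge1+\frac{4}{(k+5)^2}$.
\item[(b)] If $k\to\infty$ and $m/k\to\infty$, then $\rho(n,m,k)\ge1+\left(\frac{\pi^2}{4}-o(1)\right)\frac1{k^2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Lemma~\ref{lem:steps} with $m=k+1$ and $r=1+\frac{4(k+1)}{(k+3)^2}$. If $\alpha_k<m$, then (\ref{eq:reach}) gives $\eta r\ge\frac{r-1}{k+1}=\frac{4}{(k+3)^2}$. Otherwise some round has $\beta-\alpha\ge2$, and (\ref{eq:step}) with $\delta=1$ gives
$$1\le\eta r(m-\alpha)(\alpha+2)\le\eta r\,\frac{(k+3)^2}{4}.$$
In both cases
$$\eta\ge\frac{4}{r(k+3)^2}=\frac{4}{k^2+10k+13}\ge\frac{4}{(k+5)^2}.$$

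(b) Suppose that, for a constant $C$, ratio $1+\eta$ with $\eta=C/k^2$ is achieved along a sequence with $k\to\infty$ and $m/k\to\infty$. We show that $C\ge\pi^2/4$.

Fix $0<\tau<\frac12$, and put $r=1+\tau$ and $z_t=\alpha_t/m$. In (\ref{eq:step}) take $\delta$ to be the least positive integer that is at least $\sqrt{\eta r\alpha(m-\alpha)}$. This yields
$$z_t-z_{t-1}\le2\sqrt{\eta r\,z_{t-1}(1-z_{t-1})}+2\eta r+\frac1m.$$
So the increments tend to $0$ uniformly, and $z_k\to1$ by (\ref{eq:reach}). Summing over the at most $k$ rounds with $z_{t-1}\in[\tau,1-\tau]$,
$$\sum_t\frac{z_t-z_{t-1}}{2\sqrt{z_{t-1}(1-z_{t-1})}}\le k\sqrt{\eta r}+\frac{k(2\eta r+1/m)}{2\sqrt{\tau(1-\tau)}}=\sqrt{C(1+\tau)}+o(1).$$
The left side is a Riemann sum, and it converges to
$$\int_\tau^{1-\tau}\frac{dz}{2\sqrt{z(1-z)}}=\arcsin\sqrt{1-\tau}-\arcsin\sqrt\tau.$$
Letting $\tau\to0$ gives $\sqrt C\ge\pi/2$. \qed
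\end{proof}

This argument does not extend directly to randomized protocols. The supplier may hide its checkpoints, so that an imitator risks being stopped before it has the items that it needs. The next proof limits this risk by using imitators with bounded slopes, and it averages over the point at which their slope drops.

\begin{theorem}\label{thm:bayes}
Let $k\ge1$ and $m\ge2k+2$. There is a prior on two agents, with all marginal values in $[\frac{11}{12},3]$, under which every Bayesian Nash equilibrium of every randomized $k$-round protocol has ratio at least
$$1+\frac{1}{230(k+1)^2}.$$
\end{theorem}
\begin{proof}
Put $D=\frac{m}{k+1}\ge2$, $\delta=\lfloor\frac D4+\frac12\rfloor\ge1$ and $\epsilon=\frac1{6(k+1)}\le\frac1{12}$. Then $\delta-\frac12\le\frac D4$. Also $D\le4\delta+2\le6\delta$, so $\epsilon m\le\delta$. Define
$$\varphi(u)=\begin{cases}3u&u\le0,\\(1-\epsilon)u&u\ge0.\end{cases}$$
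Agent 2 always has valuation $z$. With probability $\frac34$, agent 1 has the \emph{linear} valuation $(1+\epsilon)z$. Otherwise it has a uniformly random type $a\in\{0,\dots,m-1\}$, with valuation
$$v^a(z)=3(a+\delta)+\varphi(z-a-\delta).$$

Fix a protocol and an equilibrium. Let $0=\alpha_0\le\dots\le\alpha_k$ be the random holdings of the linear type, and put $\alpha_{k+1}=m$ and $Z=m-\alpha_k$. Let $T_a$ be the first of $\alpha_1,\dots,\alpha_{k+1}$ that exceeds $a$.

\medskip\noindent\textbf{Imitation.}
At a holding of at most $a$, type $a$ values each of the next $\delta$ items at $3$ and each later item at $1-\epsilon$ or more. So $x\le\delta$ further items are worth $3x$, and $x>\delta$ further items are worth at least $(1-\epsilon)x+2\delta\ge(1+\epsilon)x$. Type $a$ can therefore follow the strategy of the linear type while its holding is at most $a$, and stay silent afterwards.

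Couple the two executions by using the same coin flips. The imitator obtains at least $T_a$ items if $\alpha_k>a$, and $\alpha_k=T_a-Z$ items otherwise. The function $\varphi$ is increasing and $3$-Lipschitz. Hence the equilibrium holding $X^a$ of type $a$ satisfies
\begin{equation}\label{eq:bic}
\mathbb E\,\varphi(X^a-a-\delta)\ge\mathbb E\,\varphi(T_a-a-\delta)-3\,\mathbb EZ.
\end{equation}

\noindent\textbf{Welfare loss.}
For the linear type, $OPT-sw\ge\epsilon Z$. For type $a$, each item beyond the first $a+\delta$ is worth $\epsilon$ more to agent 2, so
$$OPT-sw\ge\epsilon\max(X^a-a-\delta,0)\ge\epsilon\,\varphi(X^a-a-\delta).$$
Average over the prior and apply (\ref{eq:bic}). The terms in $\mathbb EZ$ cancel, leaving
\begin{equation}\label{eq:loss}
\mathbb E[OPT-sw]\ge\frac\epsilon4\,\mathbb E\Phi,\qquad\text{where }\Phi=\frac1m\sum_{a=0}^{m-1}\varphi(T_a-a-\delta).
\end{equation}

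\noindent\textbf{Bounding $\Phi$.}
Let $d_t=\alpha_t-\alpha_{t-1}$ for $1\le t\le k+1$. As $a$ ranges over $[\alpha_{t-1},\alpha_t)$, the difference $T_a-a$ takes the values $1,\dots,d_t$. Since $\varphi(u)=(1-\epsilon)u-(2+\epsilon)\max(-u,0)$,
$$\sum_{j=1}^{d_t}\varphi(j-\delta)\ge(1-\epsilon)\left(\frac{d_t^2}{2}-d_t\Big(\delta-\frac12\Big)\right)-(2+\epsilon)\frac{\delta(\delta-1)}{2}.$$
We have $\sum_td_t=m$, and so $\sum_td_t^2\ge mD$ by Cauchy--Schwarz. Also $\delta(\delta-1)\le(\delta-\frac12)^2\le D^2/16$. Thus, in every execution,
$$\Phi\ge(1-\epsilon)\frac D4-(2+\epsilon)\frac{D}{32}\ge\frac{21}{128}D.$$
By (\ref{eq:loss}) the expected loss is at least $\frac{7m}{1024(k+1)^2}$. Finally, $\mathbb E[OPT]\le\frac34\cdot\frac{13m}{12}+\frac14\cdot3m=\frac{25m}{16}$. The ratio is therefore at least $1+\frac{7}{1600(k+1)^2}$, and $\frac{7}{1600}>\frac1{230}$. \qed
\end{proof}

\section{Evaluating the approximation ratio}\label{sec:eval}

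It remains to construct schedules that match the two parts of Theorem~\ref{thm:lower}. In the first, the installments grow linearly up to the middle of the project and then shrink again. The lower bound arises at $m=k+1$, so rounding affects the leading constant and must be handled exactly.

\begin{theorem}\label{thm:schedule}
For all $k,x\ge1$ there is a $(4/k^2,0)$-fine schedule for $x$.
\end{theorem}
\begin{proof}
If $x\le k$, use steps of length one. Otherwise put
$$h=\frac k2,\quad T=\lfloor h\rfloor,\quad\gamma=\frac{x-h}{h^2}>0,\quad d_t=\lceil\gamma t\rceil,\quad\alpha_t=d_1+\dots+d_t.$$
We need two estimates:
\begin{equation}\label{eq:sums}
\alpha_{t-1}\ge\frac{(t-1)d_t}{2},\qquad\alpha_t\ge\frac{t(\gamma t+1)}{2}.
\end{equation}
The first follows by summing $d_j+d_{t-j}\ge d_t$ over $1\le j<t$. For the second, let $F(s)=\int_0^s\lceil u\rceil\,du$ and note that $\alpha_t\ge\int_0^t\lceil\gamma u\rceil\,du=F(\gamma t)/\gamma$. The function $F$ interpolates the convex function $s(s+1)/2$ linearly between the integers, so $F(s)\ge s(s+1)/2$.

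\medskip\noindent\textbf{The steps in the first half are fine.}
Let $1\le t\le T$, and let $y\le x/2$ be an integer with $\alpha_{t-1}<y<\alpha_t$. Write $d=d_t\ge2$, $\delta=y-\alpha_{t-1}\ge1$ and $P=\delta(d-\delta)$. We show that
\begin{equation}\label{eq:half}
y(x-y)\ge h^2P.
\end{equation}
Let $u=(t-1)d/2+\delta$. By (\ref{eq:sums}) we have $0<u\le y\le x/2$, and so
$$y(x-y)\ge u(x-u)=u(td-u)+u(x-td).$$
The first term satisfies
$$u(td-u)=\frac{t^2d^2}{4}-\Big(\delta-\frac d2\Big)^2\ge t^2\left(\frac{d^2}{4}-\Big(\delta-\frac d2\Big)^2\right)=t^2P.$$
For the second term, $\gamma t>d-1$ and $h\ge t$ give
$$x-td=\gamma h^2+h-td\ge\frac{(d-1)(h^2-t^2)}{t}.$$
Since $P\le d^2/4\le d(d-1)/2$ and $P\le\delta(d-1)$, we also have
$$u(d-1)=(t-1)\frac{d(d-1)}{2}+\delta(d-1)\ge tP.$$
Hence $u(x-td)\ge(h^2-t^2)P$, which proves (\ref{eq:half}).

\medskip\noindent\textbf{The two halves can be joined.}
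For $c=0$, condition (\ref{eq:fine}) is preserved when a step is shortened, and also under the reflection $y\mapsto x-y$.

Suppose first that $\alpha_T\ge x/2$. By (\ref{eq:sums}), this always holds for even $k$. Take as checkpoints $\lceil x/2\rceil$ and all points $\alpha_t$ and $x-\alpha_t$ with $\alpha_t<x/2$. There are at most $2T\le k$ steps. Up to reflection, each step lies in some $[\alpha_{t-1},\alpha_t]$ with $t\le T$, and its interior integers are at most $x/2$. So (\ref{eq:half}) applies.

Suppose now that $\alpha_T<x/2$, so that $k$ is odd and $T=h-\frac12$. Take as checkpoints $\alpha_t$ and $x-\alpha_t$ for $0\le t\le T$. There are $k$ steps, and (\ref{eq:half}) covers all but the middle one. By (\ref{eq:sums}), its length is
$$L=x-2\alpha_T\le\gamma(h^2-T^2)+h-T\le\gamma h+1=\frac xh.$$
For $y=x/2+e$ inside this step, $L\le x$ gives
$$(y-\alpha_T)(x-\alpha_T-y)=\frac{L^2}{4}-e^2\le\frac{L^2}{x^2}\left(\frac{x^2}{4}-e^2\right)\le\frac{y(x-y)}{h^2},$$
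so the middle step is fine as well. \qed
\end{proof}

If one item of slack per agent is allowed, the rounded Chebyshev points give a smaller constant.

\begin{theorem}\label{thm:cheb}
For all $k,x\ge1$, the distinct values among $\lceil x\sin^2\frac{t\pi}{2k}\rceil$, $0\le t\le k$, form a $(\sin^2\frac{\pi}{2k},1)$-fine schedule for $x$.
\end{theorem}
\begin{proof}
Every step has the form $\alpha=\lceil x\sin^2A\rceil$, $\beta=\lceil x\sin^2B\rceil$ with $B-A=\frac{\pi}{2k}$. For an integer $y=xz$ strictly inside it,
$$(y-\alpha)(\beta-y-1)\le x^2(z-\sin^2A)(\sin^2B-z).$$
Write $z-\sin^2A=z\cos^2A-(1-z)\sin^2A$ and $\sin^2B-z=(1-z)\sin^2B-z\cos^2B$. The product of these two expressions equals
$$z(1-z)\sin^2(B-A)-\big(z\cos A\cos B-(1-z)\sin A\sin B\big)^2.$$
Dropping the square and using $x^2z(1-z)=y(x-y)$ gives (\ref{eq:fine}). \qed
\end{proof}

\begin{corollary}\label{cor:main}
For every $k\ge1$,
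$$1+\frac{4}{(k+5)^2}\le\rho_k\le1+\frac{4}{k^2}.$$
If $n\ge2$, $k\to\infty$ and $m/(nk^2)\to\infty$, then
$$\rho(n,m,k)=1+\left(\frac{\pi^2}{4}+o(1)\right)\frac1{k^2}.$$
\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. Applying Theorem~\ref{thm:upper} to the schedules of Theorems~\ref{thm:schedule} and~\ref{thm:cheb} gives the upper bounds $1+\frac4{k^2}$ and $1+\frac{\pi^2}{4k^2}+\frac nm$. \qed
\end{proof}

Dominant strategies form a Bayesian Nash equilibrium under every prior. Theorem~\ref{thm:bayes} is therefore also tight, up to the constant, for every $m\ge2k+2$.

\section{Discussion}

For farsighted agents with private concave valuations, the optimal welfare loss with $k$ rounds of verified requests is $\Theta(1/k^2)$. The lower bounds allow any amount of communication, so what limits the supplier is the number of times that it can check an agent's remaining value. They do not apply to myopic agents, or to equilibria in which strategies depend on the valuations of others.

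Two questions remain. First, our upper bound covers the dominant strategies and all pure equilibria without defaults, but it is not a bound on the unrestricted Price of Anarchy. An agent with nothing to gain can bid high, default, and leave its reservation unused. A similar indifference arises in~\cite{FJ}. Can reallocating defaulted items give a loss of $O(1/k^2)$ in every equilibrium? Second, randomization cannot improve the exponent $2$, but we do not know whether it can improve the constants $4$ and $\pi^2/4$.

\begin{thebibliography}{99}

\bibitem{BGS} Balseiro, S.R., Gurkan, H., Sun, P.: Multiagent mechanism design without money. Operations Research 67(5), 1417--1436 (2019)

\bibitem{BGJKR} Bar-Noy, A., Gai, Y., Johnson, M.P., Krishnamachari, B., Rabanca, G.: Funding games: the truth but not the whole truth. arXiv:1107.2432 (2011)

\bibitem{BDL} Ben-Porath, E., Dekel, E., Lipman, B.L.: Mechanisms with evidence: commitment and robustness. Econometrica 87(2) (2019)

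\bibitem{BJ} Blanchard, M., Jaillet, P.: Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066 (2024)

\bibitem{FJ} Feigenbaum, I., Johnson, M.P.: Selfish knapsack. In: AAAI (2017). arXiv:1510.07358

\bibitem{FKV} Fotakis, D., Krysta, P., Ventre, C.: Combinatorial auctions without money. arXiv:1310.0177 (2013)

\bibitem{GL} Green, J.R., Laffont, J.-J.: Partially verifiable information and mechanism design. Review of Economic Studies 53(3) (1986)

\bibitem{JM} Johnson, D.B., Mizoguchi, T.: Selecting the $K$th element in $X+Y$ and $X_1+X_2+\dots+X_m$. SIAM Journal on Computing 7(2) (1978)

\bibitem{KT} Kim, Y., Taylor, C.R.: When to stage? Optimal contracts and dynamic project organization. arXiv:2612.06077 (2026)

\bibitem{Neher} Neher, D.V.: Staged financing: an agency perspective. Review of Economic Studies 66(2) (1999)

\bibitem{NR} Nisan, N., Ronen, A.: Algorithmic mechanism design. Games and Economic Behavior 35 (2001)

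\bibitem{PT} Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. In: ACM EC (2009)

\end{thebibliography}

\end{document}
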